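# The Optimal Tracking Error for Coupled Markov Parameters and Correlated Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the asymptotically smallest error with which any algorithm can track a time-varying regression parameter in continuous time. The parameter may be any bounded process with uniformly controlled mean-square increments. Its dimension and the dependence among its coordinates are unrestricted. The noise is white, and the regressors are Gaussian, independent of the parameter, and correlated in time with a separable covariance. In the limit of a rapidly varying regressor, or of many sensors, the optimal accumulated error is given by a variational formula along the realized parameter path. The formula involves only direct observation of the parameter in Gaussian noise. For one rapidly varying regressor and a stationary, self-averaging Markov chain with at most exponentially many states, it reduces to a scalar minimization involving the error of the Wonham filter. The proof establishes a replica formula for Gaussian linear measurements that holds uniformly over all priors on the unit ball.

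**Index Terms**—Adaptive filtering, continuous-time Markov chain, mutual information, replica formula, two-time scale.

## I. INTRODUCTION

This paper asks how accurately a parameter driven by a very large Markov chain can be tracked. Yin, Zhang, Moore, and Liu [1] analyzed the continuous-time least-mean-squares (LMS) algorithm for such parameters. They were motivated by wireless networks in which a controller changes the set of active users. Finding the individual states too hard to follow, they grouped them and showed that LMS behaves as if it were driven by the group averages. They closed by suggesting a combination of averaging and hidden Markov filtering.

Their results, like the classical tracking theory [2], [3], concern particular algorithms. The best algorithm is the Wonham filter [4], whose error is difficult to evaluate here. There are exponentially many states, the controller couples the users, and the observations mix the users through a correlated random regressor.

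We show that the regressors can be averaged out of the optimal error, uniformly in the dimension and in the law of the parameter. The correct averaged system is not the one obtained by replacing $\varphi\varphi'$ with its mean. Its signal-to-noise ratio solves a variational problem, which in general depends on the realized path.

The closest earlier work concerns a constant parameter. For independent coordinates, Tanaka [5] and Guo and Verdú [6] predicted the mutual information of random linear measurements. Their *replica formula* was proved in [7], [8]. Extensions cover particular structured priors, including independent blocks [9], layered models [10], and rotationally invariant matrices [11]. Very sparse signals were treated by other methods [12]. Formulas for further dependent priors have been proposed heuristically [13], [14]. Message-passing algorithms for time-varying signals appear in [15].

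We know of no earlier theorem covering arbitrary priors. Our contribution lies in removing the independence assumptions, both between coordinates and between successive regressors. The proof borrows adaptive interpolation from [16], and one-measurement increments and their Gaussian approximation from [7], [17]. We add two devices. A bounded number of bits about the parameter makes any prior self-averaging. An ordered family of interpolation paths then controls the matrix-valued error that temporal correlation creates.

Section II gives the model, and Section III the equivalent filtering problem. Section IV treats the parameter error and the steady state. Examples and remarks follow in Sections V and VI, and proofs are in the Appendix. We write $z'$ for the transpose, $|\cdot|$ for the Euclidean, Frobenius, or Hilbert norm, and $\|\cdot\|$ for the operator norm. Also $\|z\|_2^2=E|z|^2$, $|z|_A^2=z'Az$, and $\langle M,H\rangle=\operatorname{tr}MH$. The semidefinite order is $\preceq$, and $K$ is a constant that may change from line to line.

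## II. TWO-TIME-SCALE TRACKING MODEL

Let $\varepsilon>0$ be small. For $0\le t\le T$ we observe the regressors $\varphi_n(t)\in\mathbb R^r$ and the outputs

$$dy_n(t)=\varphi_n'(t)\theta(t)\,dt+\sigma\sqrt{N\varepsilon}\,dw_n(t),\qquad n=1,\dots,N. \tag{1}$$

The $w_n$ are independent standard Brownian motions. The noise, the regressors, and the parameter are mutually independent. The constants $\sigma,\kappa>0$ are fixed. The dimension $r$, the positive definite matrix $A$, and the law of $\theta(\cdot)$ may depend on $\varepsilon$ in any way.

We assume A0) together with either A1) or A2).

**A0)** $|\theta(t)|_A\le1$ and $E|\theta(t)-\theta(s)|_A^2\le\kappa|t-s|$ for all $s,t$.

**A1)** (One fast regressor.) $N=1$ and
$$\varphi(t)=\varepsilon^{-1/2}\int_{-\infty}^t a\Big(\frac{t-s}{\varepsilon}\Big)A^{1/2}\,dB(s).$$
Here $B$ is an $r$-dimensional Brownian motion, and $a\in L^1\cap L^2(0,\infty)$ is fixed and nonzero.

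**A2)** (Many sensors.) $N=1/\varepsilon$, and the $\varphi_n$ are independent centered Gaussian processes. They satisfy $E\varphi_n(t)\varphi_n'(s)=c(t,s)A$ for a fixed continuous covariance function $c$.

Let $\mathcal F_t$ be generated by the observations up to time $t$. The optimal tracker is $\Theta(t)=E[\theta(t)|\mathcal F_t]$. As in [1], we measure its error at the output:

$$\mathcal L_T=\frac1N\sum_{n=1}^N\int_0^T\big(\varphi_n'(t)[\theta(t)-\Theta(t)]\big)^2dt. \tag{2}$$

*Remark 2.1:* The main example is $\theta(t)=\widehat\theta(\alpha(t))$ for a Markov chain $\alpha(\cdot)$ with $e^{O(1/\varepsilon)}$ states. For a fixed finite state space, the error tends to zero. Under A1), the chain may jump as often as the regressor decorrelates, provided its jumps are small. Under A2), the regressors may be as slow as the parameter, and $c\equiv1$ gives fixed signatures.

## III. THE EQUIVALENT FILTERING PROBLEM

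### A. Preliminary Results

Let a bounded signal $s=s(\theta)$, with values in a separable Hilbert space, be observed in standard white noise. Call the observation $Y$, and put

$$\imath=\log\frac{dP_{Y|\theta}}{dP_Y}(Y),\qquad \mathsf D=E[\imath|\theta],\qquad I=E\imath .$$

Thus $\mathsf D=\mathrm{KL}(P_{Y|\theta}\|P_Y)$, and $I$ is the mutual information. When regressors are present, we condition on them. We use two known facts.

**G1)** [18], [19]. If $dY=s\,dt+dw$ and $\widehat s$ is the causal conditional mean of $s$, then
$$\imath=\tfrac12\int|s-\widehat s|^2dt+\int(s-\widehat s)'dw .$$

**G2)** [20], [21]. The information in $Hx+W$, with $W$ standard normal, depends on $H$ only through $\Gamma=H'H$. It is concave in $\Gamma$, and its gradient is half the error covariance matrix of the conditional mean of $x$. Observations with independent noises are equivalent to a single observation with the sum of their matrices $\Gamma$.

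*Lemma 3.1:* Let bars refer to a second signal $\bar s(\theta)$.

(a) $E(\imath-\mathsf D)^2\le\|s\|_2^2$.

(b) $|I-\bar I|\le\|s-\bar s\|_2(\|s\|_2+\|\bar s\|_2)$.

(c) Let $U$ be an event determined by $\theta$, with probability $p>0$. Let $\imath^U$ correspond to the prior conditioned on $U$. Then
$$0\le E[\imath-\imath^U|U]\le\log\frac1p,\qquad E\big[|\imath-\imath^U|\,\big|\,U\big]\le2\log\frac1p .$$

(d) Suppose that $m$ pairs of signals satisfy $|s^i-\bar s^i|\le u(\theta)$ and $|s^i|,|\bar s^i|\le v(\theta)$. Then
$$E\max_i|\mathsf D^i-\bar{\mathsf D}^i|\le2\|u\|_2\|v\|_2+\log 2m .$$

### B. A Replica Formula for Arbitrary Priors

Fix $k$, $d$, and $K_0$. Let $X$ be a random $r\times k$ matrix whose columns satisfy $|X_j|\le1$. We observe $n_*\le K_0/\varepsilon$ *packets*

$$Y_n=\mathcal G_n(X)+W_n,\qquad \mathcal G_n(X)=\sum_{j=1}^kC_{nj}G_nX_j . \tag{3}$$

The observed matrices $G_n\in\mathbb R^{d\times r}$ and the noises $W_n\in\mathbb R^d$ have independent standard normal entries, independent of $X$. The $d\times d$ matrices $C_{nj}$ are deterministic, with $\|C_{nj}\|\le K_0$. For $M\succeq0$, define

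$$\mathcal C_n(M)=\sum_{j,l}M_{jl}C_{nj}C_{nl}',\qquad \xi_n(M)=\log\det(I+\mathcal C_n(M)),\qquad \Xi_*=\varepsilon\sum_n\xi_n .$$

The map $\mathcal C_n$ preserves the semidefinite order, and
$$\langle\nabla\xi_n(M),H\rangle=\operatorname{tr}\big[(I+\mathcal C_n(M))^{-1}\mathcal C_n(H)\big].$$
Hence $\xi_n$ is concave. Its gradient is bounded, positive semidefinite, and nonincreasing in that order.

*Lemma 3.2:* Let $M=E(X-EX)'(X-EX)$, and let $\Sigma$ be the covariance matrix of all $rk$ entries of $X$. Put $\delta=|\Sigma|^{1/2}+E|X'X-EX'X|$. Then
$$0\le\xi_n(M)-2I(X;Y_n|G_n)\le\rho(\delta).$$
Here $\rho$ is concave and nondecreasing, depends only on $k,d,K_0$, and satisfies $\rho(0+)=0$.

For a $k\times k$ matrix $\Gamma\succeq0$, introduce the direct observation $Z_\Gamma=\varepsilon^{-1/2}X\Gamma^{1/2}+W$. Let $f(n,\Gamma)=2\varepsilon\imath$ for the data $(Y_1,\dots,Y_n,Z_\Gamma)$, and let $f_x=E[f|X=x]$. Define

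$$\Psi_x^*(M)=\Xi_*(M)-\langle\nabla\Xi_*(M),M\rangle+f_x(0,\nabla\Xi_*(M)),$$
$$\mathcal K_k=\{M\in\mathbb R^{k\times k}:M\succeq0,\ M_{jj}\le1\text{ for all }j\}.$$

*Theorem 3.3:* As $\varepsilon\to0$,
$$E\Big|f(n_*,0)-\min_{M\in\mathcal K_k}\Psi_X^*(M)\Big|\to0,$$
uniformly in $r$, $n_*$, the $C_{nj}$, and the law of $X$.

### C. The Optimal Tracking Error

For a bounded positive semidefinite operator $\Gamma$ on $L^2[0,T]$, acting on each coordinate, consider

$$dz(t)=(\Gamma^{1/2}A^{1/2}\theta)(t)\,dt+\sqrt\varepsilon\,d\widetilde w(t),\qquad D_\theta(\Gamma)=2\varepsilon\,\mathrm{KL}(P_{z|\theta}\|P_z). \tag{4}$$

Here $\widetilde w$ is an independent $r$-dimensional Brownian motion. This system contains no regressors. If $\Gamma$ is multiplication by a function $g$, then G1) gives

$$D_\theta(g)=\int_0^Tg(t)P_\theta(t;g)\,dt .$$

In this formula $P_\theta(t;g)$ is the mean-square error, in the norm $|\cdot|_A$, of the optimal filter for (4), conditional on the path $\theta$.

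Divide $[0,T]$ into $k$ equal cells. For $M\in\mathcal K_k$, define a number $\Xi(M)$ and an operator $\Gamma_M$ as follows.

Under A1), let $S(\omega)=|\int_0^\infty a(u)e^{-i\omega u}du|^2$ and

$$\psi(m)=\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{mS(\omega)}{\sigma^2}\Big)d\omega . \tag{5}$$

Put $\Xi(M)=(T/k)\sum_j\psi(M_{jj})$, and let $\Gamma_M$ multiply by $\psi'(M_{jj})$ on cell $j$. Here and below, $\psi'$ is the derivative of $\psi$.

Under A2), let $c\circ M$ be the integral operator with kernel $c(t,s)M_{jl}$ for $t$ in cell $j$ and $s$ in cell $l$. Put

$$\Xi(M)=\log\det(I+\sigma^{-2}c\circ M),\qquad (u,\Gamma_Mu)_{L^2}=E\big(\phi u,(\sigma^2+c\circ M)^{-1}\phi u\big)_{L^2},$$

where $\phi$ is a scalar centered Gaussian process with covariance $c$.

In both cases $\|\Gamma_M\|\le K$ uniformly in $k$, and $\Gamma_M$ is norm continuous in $M$. Its quadratic form on step functions has matrix $\nabla\Xi(M)$. Set

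$$\Psi_\theta(M)=\Xi(M)-\langle\nabla\Xi(M),M\rangle+D_\theta(\Gamma_M).$$

*Theorem 3.4:* Assume A0) and either A1) or A2). For every $T$,

$$\lim_{k\to\infty}\limsup_{\varepsilon\to0}\ \sup\ E\Big|\frac{\mathcal L_T}{\sigma^2}-\min_{M\in\mathcal K_k}\Psi_\theta(M)\Big|=0, \tag{6}$$

where the supremum is over all $r$, $A$, and parameter laws satisfying A0).

*Remark 3.5:* Under A1), the minimum in (6) is

$$\min_{m(\cdot)}\int_0^T\Big\{\psi(m(t))+\psi'(m(t))\big[P_\theta(t;\psi'(m))-m(t)\big]\Big\}dt \tag{7}$$

over $[0,1]$-valued functions constant on the cells. The equivalent noise is therefore white, with a time-varying level. Under A2), it is in general colored. Replacing $\varphi\varphi'$ by its mean corresponds to the single choice $M=0$.

## IV. PARAMETER ERROR AND STEADY STATE

In this section we assume A1). The output error then determines the parameter error
$$V(t)=E\big[|\theta(t)-\Theta(t)|_A^2\,\big|\,\mathcal F_t\big].$$

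*Theorem 4.1:* Under A0) and A1), as $\varepsilon\to0$,
$$E\Big|\frac{\mathcal L_T}{\sigma^2}-\int_0^T\psi(V(t))\,dt\Big|\to0 .$$
The same holds if observation starts at time $-\infty$.

For the steady state we use two further conditions.

**A3)** $\theta(t)=\widehat\theta(\alpha(t))$, where $\alpha(\cdot)$ is a stationary Markov chain with generator $(q_{\alpha\beta})$ on a set $\mathcal M$ with $\log|\mathcal M|\le\kappa/\varepsilon$.

**A4)** (Self-averaging.) For every $T$ and every step function $g\ge0$, $\operatorname{Var}D_\theta(g)\to0$ as $\varepsilon\to0$.

For the optimal tracker using the infinite past, put
$$J=E\big(\varphi'(0)[\theta(0)-\Theta(0)]\big)^2,\qquad \mathcal E=E|\theta(0)-\Theta(0)|_A^2 .$$
Let $P(\gamma)$ be the steady-state mean-square error of the Wonham filter for (4) with $\Gamma=\gamma I$, again in the norm $|\cdot|_A$. Define

$$\Lambda=\min_{0\le m\le1}\Big\{\psi(m)+\psi'(m)\big[P(\psi'(m))-m\big]\Big\}. \tag{8}$$

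*Theorem 4.2:* Under A0), A1), and A3), $J\le\sigma^2\Lambda+o(1)$ as $\varepsilon\to0$. If A4) also holds, then

$$J=\sigma^2\Lambda+o(1),\qquad \mathcal E=\psi^{-1}(\Lambda)+o(1). \tag{9}$$

The next criterion for A4) uses the standard link between contraction and concentration [22].

*Proposition 4.3:* Assume A0) and A3). Suppose that $\mathcal M$ has a metric $\operatorname{dist}$ with the following properties.

- $|\widehat\theta(\alpha)-\widehat\theta(\beta)|_A^2\le\operatorname{dist}(\alpha,\beta)$.
- $\max_\alpha\sum_\beta q_{\alpha\beta}\operatorname{dist}(\alpha,\beta)^2\to0$ as $\varepsilon\to0$.
- Copies started at any $\alpha$ and $\beta$ can be coupled so that their expected distance at time $t$ is at most $\kappa e^{-t/\kappa}\operatorname{dist}(\alpha,\beta)$.

Then A4) holds.

We now return to the grouped chains of [1], with time measured on their fast scale.

*Corollary 4.4:* Assume A1). Let the chain be stationary with generator $\operatorname{diag}(\widetilde Q^1,\dots,\widetilde Q^l)+\delta\widehat Q$, with $l$ fixed. Suppose that each $\widetilde Q^i$ is irreducible and that its stationary chain satisfies A0), A3), and A4), with value $\Lambda^i$ in (8). Suppose that the aggregated generator $\overline Q$ of [1, eq. (5)] is irreducible, with stationary law $\bar\nu$. Then, as $\varepsilon\to0$,
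$$\lim_{\delta\to0}J=\sigma^2\sum_i\bar\nu_i\Lambda^i+o(1).$$

*Remark 4.5:* Each group selects its own equivalent noise level. Inserting the averaged error $\sum_i\bar\nu_iP^i$ into (8) gives a strictly larger value unless the groups share a minimizer. Thus A4) cannot simply be dropped from (9), and the minimum in (6) must be taken path by path.

## V. EXAMPLES

### A. Users Coupled by Admission Control

Take $r=1/\varepsilon$, $\mathcal M=\{0,1\}^r$, $\widehat\theta(\alpha)=\alpha/\sqrt r$, and any $A$ with $\|A\|\le1$. An active user leaves at rate one. An idle user $i$ is admitted at a uniformly bounded rate $\lambda_i(\alpha)$ that depends on the others. Suppose that switching user $j$ changes $\lambda_i$ by at most $b_{ij}$, where $\sum_{i\ne j}b_{ij}\le b<1$ for a fixed $b$.

Couple two copies so that corresponding users move together whenever possible. Each disagreement disappears at rate at least one and creates new ones at total rate at most $b$. Proposition 4.3 therefore applies with the normalized Hamming distance. So (9) holds for every such controller and every such regressor covariance.

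### B. Users Hopping Among Many Channels

Let each of $n_0$ users redraw its channel at rate one, uniformly from its own set of $q$ channels. Take
$$A=I,\qquad \theta=n_0^{-1/2}(e_{\alpha_1},\dots,e_{\alpha_{n_0}}),\qquad 1/\varepsilon=2n_0\log q,$$
where the $e_j$ are coordinate vectors, and let $n_0,q\to\infty$. The dimension $n_0q$ is much larger than $1/\varepsilon$. Synchronizing the redraws verifies Proposition 4.3.

In this example $P(\gamma)\to1-e^{-1/\gamma}$. To see this, integrate (4) over the last $\tau_0$ time units and normalize. A channel occupied for a fraction $u$ of that time yields a $N(u\sqrt{2\gamma\tau_0\log q},1)$ variable.

For the upper bound, declare a channel if it alone exceeds $\sqrt{2\log q}$, and otherwise estimate zero. Let $q\to\infty$ and then $\tau_0\downarrow1/\gamma$. The error for a user tends to zero if the time $\tau$ since its last redraw exceeds $1/\gamma$, and to one otherwise.

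For the lower bound, reveal $\tau$ and the earlier path. When $\gamma\tau<1$, the probability of identifying the channel tends to zero, so the minimum mean-square error tends to one. Since $\tau$ is exponential with mean one, the claim follows.

For an Ornstein–Uhlenbeck regressor, $a(u)=\sqrt2e^{-u}$ and $\psi(m)=\sqrt{1+2m/\sigma^2}-1$. Taking $\sigma=1$ in (9) gives

$$\lim(1+J)=\lim\sqrt{1+2\mathcal E}=\min_{3^{-1/2}\le\gamma\le1}\Big\{\frac{\gamma+\gamma^{-1}}2+\gamma(1-e^{-1/\gamma})\Big\}\approx1.594 .$$

Thus $\mathcal E\approx0.77$. Using the stationary mean as the estimate gives error $1$. Replacing $\varphi\varphi'$ by its mean would predict $1-e^{-1}\approx0.63$, which no algorithm attains.

## VI. FURTHER DISCUSSIONS

Formula (9) combines averaging with hidden Markov filtering, and it measures what is lost by tracking only a group average. If $v$ is the variance of the parameter within a group satisfying its hypotheses, that loss is $v-\psi^{-1}(\Lambda)+o(1)$.

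Several restrictions remain. We use Gaussian regressors and white noise in place of the bounded signals of [1]. The separable covariance excludes tapped delay lines. Under A2), we obtain the output error on a finite horizon, but no counterpart of (9). Finally, the theorems evaluate the optimal error without supplying a fast algorithm, and for a strongly coupled chain $P(\gamma)$ may itself be hard to compute.

## APPENDIX

We take $A=I$ and $\sigma=1$, which amounts to replacing $\theta$ by $A^{1/2}\theta$ and rescaling the regressors.

*Proof of Lemma 3.1:* (a) For fixed $\theta$, the gradient of $\imath$ with respect to the noise is $s-E[s|Y]$. Apply the Gaussian Poincaré inequality.

(b) Let $s_u=s+u(\bar s-s)$. By G2), applied to the pair $(s,\bar s)$, the information has derivative $E(s_u-E[s_u|Y],\,\bar s-s)$ in $u$. Its absolute value is at most $\|s_u\|_2\|\bar s-s\|_2$. Increasing finite-dimensional projections give the infinite-dimensional case.

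(c) We have $\imath-\imath^U=\log(P(U|Y)/p)\le\log(1/p)$. Its mean given $U$ is $\mathrm{KL}(P_{Y|U}\|P_Y)\ge0$. Both bounds follow.

(d) Partition according to the maximizing index and the sign of the difference. On a part $U$ with index $i$ and probability $p$, (c) shows that $E[\mathsf D^i-\bar{\mathsf D}^i|U]$ is within $\log(1/p)$ of the difference of the two informations under the conditioned prior. Bound that difference by (b), average over the at most $2m$ parts, and use the Cauchy–Schwarz inequality. $\square$

*Proof of Lemma 3.2:* Omit the index $n$. Let $\widetilde X=X-EX$, and let $\widetilde X^*$ be an independent copy. Each entry of $\widetilde X'\widetilde X^*$ has second moment at most $|\Sigma|^2$. Each entry of $\widetilde X'EX$ has second moment at most $|\Sigma|\le k$. Also
$$\widetilde X'\widetilde X-M=X'X-EX'X-\widetilde X'EX-(EX)'\widetilde X .$$
Therefore

$$E|\widetilde X'\widetilde X-M|+E|\widetilde X'\widetilde X^*|\le K\delta. \tag{10}$$

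Let $q$ be the density of $\mathcal G(\widetilde X)+W$ given $G$, and let $q_0$ be the $N(0,I+\mathcal C(M))$ density. The densities $Eq$ and $q_0$ have the same second moments. Hence
$$\xi(M)-2I(X;Y|G)=2E\,\mathrm{KL}(q\|q_0)\ge0 .$$

The function $\chi(H)=\det(2\pi(2I+\mathcal C(H)))^{-1/2}$ is Lipschitz for $H\succeq0$. Gaussian integration and (10) give

$$E\int(q-q_0)^2=E\chi\big((\widetilde X-\widetilde X^*)'(\widetilde X-\widetilde X^*)\big)-2E\chi(\widetilde X'\widetilde X+M)+\chi(2M)\le K\delta .$$

Write the divergence as the integral of $q\log(q/q_0)-q+q_0$. On $|y|\le u$, this integrand is at most $(q-q_0)^2/q_0\le Ke^{u^2/2}(q-q_0)^2$. On $|y|>u$, it is at most $K(1+|y|^2)q+q_0$, because $q\le1$. The fourth moments of $Eq$ and $q_0$ are bounded. We may thus take
$$\rho(\delta)=K\inf_{u\ge1}\big(e^{u^2/2}\delta+u^{-2}\big).\qquad\square$$

*Proof of Theorem 3.3:* Constants depend only on $k,d,K_0$. Choose such a constant $K_1\ge2+\varepsilon\sum_n\|\nabla\xi_n(0)\|$. All matrices $\Gamma$ below lie between $0$ and $K_1I$.

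Put $F=Ef$. Call a prior *$\eta$-concentrated* if $E|f(n,\Gamma)-F(n,\Gamma)|\le\eta$ for all $(n,\Gamma)$ and $X'X$ ranges over a set of diameter at most $\eta$. There are four steps.

*Step 1: Reduction to concentrated priors.* For fixed $X$ and noises, the gradient of $\imath$ with respect to $G_n$ is the posterior average, over $x$, of
$$-\sum_jC_{nj}'(Y_n-\mathcal G_n(x))(x_j-X_j)' .$$
For a posterior sample $x$, the vector $Y_n-\mathcal G_n(x)$ has the law of $W_n$. So this gradient has mean square at most $K$. The Poincaré inequality and Lemma 3.1(a) yield

$$E(f-f_X)^2\le K\varepsilon. \tag{11}$$

For every $x$ and $H\succeq0$, the chain rule and convexity of divergence give

$$0\le f_x(n+1,\Gamma)-f_x(n,\Gamma)\le K\varepsilon,\qquad 0\le f_x(n,\Gamma+H)-f_x(n,\Gamma)\le4k\|H\|. \tag{12}$$

Indeed, the divergence added by a new observation is at most the supremum over $x^*$ of the expected divergence between its laws under $x$ and $x^*$.

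Since $f_x(0,0)=0$, the functions $f_x$ are uniformly bounded and uniformly Lipschitz in $(\varepsilon n,\Gamma)$. Round their values on a finite net, and round $x'x$. This partitions the range of $X$ into at most $m(\eta)$ sets, where $m(\eta)$ does not depend on $\varepsilon$, $r$, or the prior. On each set, $x'x$ and every $f_x(n,\Gamma)$ vary by at most $\eta/4$.

Discard the sets of probability below $\eta/m(\eta)$. Their total probability is at most $\eta$. Let $U$ be a remaining set, and let $F^U$ be the function $F$ for the prior conditioned on $U$. By (11) and Lemma 3.1(c), for small $\varepsilon$ this prior is $\eta$-concentrated, and $|f_x-F^U|\le\eta$ for all $x\in U$.

It therefore suffices to prove the following claim. Let $R$ be a positive integer, $h=R^{-2}$, and $\eta=h^2$. For all sufficiently small $\varepsilon$, every $\eta$-concentrated prior satisfies

$$\Big|F(n_*,0)-\min_{\mathcal K_k}E\Psi^*_X\Big|\le o_R(1), \tag{13}$$

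where $o_R(1)\to0$ as $R\to\infty$, uniformly. We take $\varepsilon\le h$ so small that $\varepsilon\nabla\xi_n\preceq hI$.

*Step 2: The information in one packet.* Given the data indexed by $(n,\Gamma)$, let $\widehat M$ and $\widehat\Sigma$ be the matrices of Lemma 3.2 for the posterior law. Put $M(n,\Gamma)=E\widehat M\in\mathcal K_k$. By G2), $F(n,\cdot)$ is concave with gradient $M(n,\cdot)$, and this gradient is nonincreasing in the semidefinite order. For $\Gamma\preceq(K_1-1)I$, define

$$\Delta(n,\Gamma)=\operatorname{tr}[M(n,\Gamma)-M(n,\Gamma+hI)]\ge0 .$$

Add an independent observation $Z_{hI}$. The best estimator that is affine in this observation reduces the posterior error by
$$\sum\frac{\lambda^2}{\lambda+\varepsilon/h}\ge\frac{|\widehat\Sigma|^2}{k+1},$$
where the sum is over the eigenvalues of $\widehat\Sigma$. Hence

$$E|\widehat\Sigma|^2\le(k+1)\Delta. \tag{14}$$

Next add instead an independent $Z_{hH}$, with $0\preceq H\preceq I$. Let $\zeta$ be the mean of $f(n,\Gamma+hH)-f(n,\Gamma)$ given the original data. It is $2\varepsilon$ times the information in the new observation under the posterior law. By G2), $\zeta\le h\langle H,\widehat M\rangle$. Concentration gives $E|\zeta-E\zeta|\le2\eta$. Moreover,

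$$E\zeta=\int_0^h\langle H,M(n,\Gamma+uH)\rangle\,du\ge h\big(\langle H,M(n,\Gamma)\rangle-\Delta\big).$$

The centered variable $\langle H,M(n,\Gamma)-\widehat M\rangle$ is thus at most $\Delta+(E\zeta-\zeta)/h$. Its mean absolute value is at most $2\Delta+4\eta/h$. Finitely many such $H$ span the symmetric matrices, so

$$E|\widehat M-M(n,\Gamma)|\le K(\Delta+h). \tag{15}$$

Apply Lemma 3.2 to the posterior law. By (14), its parameter $\delta$ has mean at most $K\Delta^{1/4}+\eta$. Jensen's inequality and (15) give

$$0\le\xi_{n+1}(M(n,\Gamma))-\frac{F(n+1,\Gamma)-F(n,\Gamma)}{\varepsilon}\le\rho_1(\Delta+h), \tag{16}$$

where $\rho_1(u)=\rho(Ku^{1/4})+Ku$ is concave.

*Step 3: Lower bound.* For $i=0,\dots,R$, define a path backward in $n$ by

$$\Gamma^i_{n_*}=ihI,\qquad \Gamma^i_{n-1}=\Gamma^i_n+\varepsilon\nabla\xi_n\big(M(n-1,\Gamma^i_n)\big).$$

The increment is a composition of two order-reversing maps. By induction,
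$$\Gamma^{i+1}_n\succeq\Gamma^i_n+hI\quad\text{for all }n .$$
Telescoping the traces gives $\sum_{i<R}\Delta(n-1,\Gamma^i_n)\le k$. Hence, for some $i<R$, the average over $n$ of $\Delta_n=\Delta(n-1,\Gamma^i_n)$ is at most $k/R$.

Fix this $i$, drop it from the notation, and put $M_n=M(n-1,\Gamma_n)$. Use (16) and the concavity of $F$, and then the concavity of $\xi_n$. For every $M\succeq0$,

$$\begin{aligned}F(n,\Gamma_n)-F(n-1,\Gamma_{n-1})&\ge\varepsilon\big[\xi_n(M_n)-\langle\nabla\xi_n(M_n),M_n\rangle-\rho_1(\Delta_n+h)\big]\\&\ge\varepsilon\xi_n(M)-\langle\Gamma_{n-1}-\Gamma_n,M\rangle-\varepsilon\rho_1(\Delta_n+h).\end{aligned}$$

Sum over $n$, apply Jensen's inequality, and note that $F(n_*,\Gamma_{n_*})\le F(n_*,0)+k/R$. This gives

$$F(n_*,0)\ge F(0,\Gamma_0)+\Xi_*(M)-\langle\Gamma_0,M\rangle-o_R(1).$$

Choose $M=M(0,\Gamma_0)\in\mathcal K_k$. By concavity,
$$F(0,\nabla\Xi_*(M))\le F(0,\Gamma_0)+\langle M,\nabla\Xi_*(M)-\Gamma_0\rangle .$$
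Therefore $F(n_*,0)\ge E\Psi_X^*(M)-o_R(1)$.

*Step 4: Upper bound.* Fix $M\in\mathcal K_k$. Use the same starting points, now with increments $\varepsilon\nabla\xi_n(M)$. Consecutive paths differ by $hI$, so again one of them has average $\Delta_n$ at most $k/R$. Along it,
$$F(n-1,\Gamma_{n-1})-F(n-1,\Gamma_n)\ge\varepsilon\langle\nabla\xi_n(M),M_n\rangle-K\varepsilon\Delta_n,$$
because $\Gamma_{n-1}\preceq\Gamma_n+hI$. The left inequality in (16) and the concavity of $\xi_n$ now give

$$F(n,\Gamma_n)-F(n-1,\Gamma_{n-1})\le\varepsilon\big[\xi_n(M)-\langle\nabla\xi_n(M),M\rangle+K\Delta_n\big].$$

Since $\Gamma_0=\nabla\Xi_*(M)+ihI$, summation yields $F(n_*,0)\le E\Psi^*_X(M)+K/R$. This proves (13). $\square$

*Proof of Theorem 3.4:* Let $X_j=\theta((j-1)T/k)$, and let $\bar\theta$ equal $X_j$ on cell $j$. Then $E\int_0^T|\theta-\bar\theta|^2dt\le K/k$. In this proof, $K$ depends neither on $k$ nor on the integer $L$ introduced below.

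*Step 1: Approximation by packets.* Under A1), cut time into frames of length $L\varepsilon$. In the formula for $\varphi$ on each frame, replace the increments of $B$ before that frame by those of a new independent Brownian motion. The regressors on different frames become independent, and each keeps its law.

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the covariance operator on $L^2[0,L]$ with spectral density $S$. Choose $d$ with $\sum_{i>d}\lambda_i\le1$, and keep $d$ terms of the Karhunen–Loève expansion on each frame. Call the result $\bar\varphi$. The time-averaged mean square of each coordinate of $\varphi-\bar\varphi$ is at most $K\eta_L^2$, where

$$\eta_L^2=\frac1L\Big(1+\int_0^L\!\!\int_u^\infty a^2(v)\,dv\,du\Big)\to0 .$$

Use the signal $\bar s=\varepsilon^{-1/2}\bar\varphi'\bar\theta$, set to zero on the at most $k$ frames not contained in one cell. A frame in cell $j$ is then a packet (3), with
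$$\xi_n(M)=L\psi_L(M_{jj}),\qquad \psi_L(m)=\frac1L\sum_{i\le d}\log(1+m\lambda_i).$$

Both $S$ and its covariance function are bounded and integrable. The Kac–Murdock–Szegő theorem [23] then states that
$$L^{-1}\sum_i\lambda_ig(\lambda_i)\to(2\pi)^{-1}\int Sg(S)\,d\omega$$
for continuous $g$. Hence $\psi_L\to\psi$ in $C^1[0,1]$.

Under A2), keep $L$ terms of the Karhunen–Loève expansion of each regressor, and replace $\theta$ by $\bar\theta$. Each sensor is then a packet with $d=kL$. If $c_L$ is the truncated covariance, Mercer's theorem gives $\eta_L^2:=\max_t(c-c_L)(t,t)\to0$. Thus $c_L\circ M\to c\circ M$ in trace norm.

In both cases, for fixed $k$,

$$\lim_{L\to\infty}\limsup_{\varepsilon\to0}\|\Xi_*-\Xi\|_{C^1(\mathcal K_k)}=0. \tag{17}$$

*Step 2: The tracking error.* Let $s$ be the signal in (1), normalized to unit noise. Then
$$\|s\|_2+\|\bar s\|_2\le K\varepsilon^{-1/2},\qquad \|s-\bar s\|_2\le K\varepsilon^{-1/2}\big(k^{-1/2}+\eta_L+o(1)\big).$$
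By G1), $E|2\varepsilon\imath-\mathcal L_T|\le K\sqrt\varepsilon$. Apply Lemma 3.1(a) and (d), conditionally on both sets of regressors, to get

$$\limsup_{\varepsilon\to0}E|\mathcal L_T-f(n_*,0)|\le K(k^{-1/2}+\eta_L). \tag{18}$$

*Step 3: The variational problem.* For the process $\bar\theta$, the observation (4) with $\Gamma_M$ is equivalent to $Z_{\nabla\Xi(M)}$. Apply Lemma 3.1(d) to the pairs $\varepsilon^{-1/2}\Gamma_M^{1/2}\theta$ and $\varepsilon^{-1/2}\Gamma_M^{1/2}\bar\theta$, with $M$ in a finite net of $\mathcal K_k$. The argument for (12) shows that $D_\theta$ is $4T$-Lipschitz in the operator norm. We may therefore refine the net after letting $\varepsilon\to0$, which gives

$$\limsup_{\varepsilon\to0}E\max_{M\in\mathcal K_k}\big|D_\theta(\Gamma_M)-f_X(0,\nabla\Xi(M))\big|\le Kk^{-1/2}. \tag{19}$$

Combine Theorem 3.3 with (12) and (17)–(19). Let $\varepsilon\to0$, then $L\to\infty$, and then $k\to\infty$. Every bound is uniform under A0). $\square$

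*Proof of Theorem 4.1:* Use frames with endpoints $t_n=t_0+nL\varepsilon$, where $0\le t_0<L\varepsilon$, and define $\bar\varphi$ as above. Let $E_n$ denote conditioning on $\mathcal F_{t_n}$ and the increments of $B$ up to $t_n$. Knowledge of $B$ does not change the posterior law of $\theta$, since the likelihood involves only the observed regressors.

*Step 1: The posterior satisfies Lemma 3.2 with small $\delta$.* Put $x=\theta(t_n)$, and let $\Sigma_n$ be its posterior covariance. We claim that, for fixed $L$, the average over the frames of

$$E|\Sigma_n|^2+E\operatorname{Var}_n|x|^2 \tag{20}$$

tends to zero. For an integer $b\ge1$, write

$$\upsilon=\varepsilon^{-1}[y(t_{n+b})-y(t_{n+b}-\varepsilon)]=\varsigma_b\,g'x+e+e^* .$$

Here $\varsigma_bg$ is the part of the averaged regressor driven by $B$ after $t_n$, and $e$ is the normalized noise. The pair $(g,e)$ is standard normal and independent of $\theta$ and the past. As $b\to\infty$, $\varsigma_b$ increases to a limit $\varsigma>0$. By A0),
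$$E(e^*)^2\le K(\varsigma^2-\varsigma_b^2+bL\varepsilon).$$
Integrating over $(g,e)$ gives

$$\begin{aligned}E\big[(x-E_nx)'\Sigma_ng\,\upsilon\big]&=\varsigma_bE|\Sigma_n|^2+O(\|e^*\|_2),\\E\big[(|x|^2-E_n|x|^2)\upsilon^2\big]&=\varsigma_b^2E\operatorname{Var}_n|x|^2+O(\|e^*\|_2).\end{aligned}$$

The variables $\Sigma_ng\upsilon$ and $\upsilon^2$ are bounded in $L^2$ and known at time $t_{n+b}$. If $t_n$ lies in cell $j$, replace $x$ by $X_j$ in the centered factors, at a cost of $Kk^{-1/2}$. The left sides are then at most

$$K\|E_{n+b}X_j-E_nX_j\|_2+K\big\|E_{n+b}|X_j|^2-E_n|X_j|^2\big\|_2+Kk^{-1/2}.$$

By orthogonality of martingale increments, the squares of each norm sum over $n$ to at most $b$. There are of order $1/\varepsilon$ frames in the cell, so the averages of these norms vanish. Letting $\varepsilon\to0$ and then $b,k\to\infty$ proves the claim.

*Step 2: Summation over frames.* Let
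$$\zeta_n=\varepsilon^{-1}\int_{t_n}^{t_{n+1}}(\varphi'[\theta-\Theta])^2dt .$$
Conditional Jensen's inequality gives $E\zeta_n^2\le KL^2$. By orthogonality, $\mathcal L_T-\varepsilon\sum_nE_n\zeta_n\to0$ in $L^1$.

By G1), $E_n\zeta_n$ is twice the information in this frame under the posterior law at $t_n$. Replace $\varphi$ by $\bar\varphi$, which is independent of the past, and $\theta(t)$ by $\theta(t_n)$. By Lemma 3.1(b), the mean absolute change is at most $KL(\eta_L+o(1))$.

By Lemma 3.2 with one column and Step 1, the resulting quantity differs from $L\psi_L(V(t_n))$ by a term whose mean, averaged over frames, vanishes. Hence

$$\limsup_{\varepsilon\to0}E\Big|\mathcal L_T-L\varepsilon\sum_n\psi_L(V(t_n))\Big|\le K\eta_L,$$

uniformly in $t_0$. Averaging over $t_0$ turns the sum into an integral. Now let $L\to\infty$. No step depends on when observation began. $\square$

*Proof of Theorem 4.2:* The steady-state filter does at least as well as the filter started at time zero. By the Markov property, it does no better than the filter that is also told $\alpha(0)$. Revealing $\alpha(0)$ changes the information by at most $\kappa/\varepsilon$. So G1) gives

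$$TJ\le E\mathcal L_T\le TJ+2\kappa,\qquad T\gamma P(\gamma)\le ED_\theta(\gamma)\le T\gamma P(\gamma)+2\kappa. \tag{21}$$

Let $P^s(u)$ be the smoothing error when (4), with $\Gamma=uI$, is observed on the whole line. Let $P^s_T(t;g)$ be the smoothing error at $t$ for the profile $g$ on $[0,T]$. For a step function $g$, apply G2) along the profiles $\min(g,u)$:

$$ED_\theta(g)=\int_0^\infty\!\!\int_{\{g>u\}}P^s_T(t;\min(g,u))\,dt\,du\ge\int_0^T\!\!\int_0^{g(t)}P^s(u)\,du\,dt .$$

Take $g\equiv\gamma$ in the equality, divide by $T$, and let $T\to\infty$ at fixed $\varepsilon$. This gives the identity $\int_0^\gamma P^s(u)\,du=\gamma P(\gamma)$ of [20]. Thus $ED_\theta(g)\ge\int_0^T gP(g)\,dt$. With (7) and (21), we obtain

$$T\Lambda\le\min_{\mathcal K_k}E\Psi_\theta\le T\Lambda+2\kappa\quad\text{for every }k. \tag{22}$$

Since $E\min\le\min E$, Theorem 3.4 gives $J\le\Lambda+2\kappa/T+o(1)$ for every $T$. This proves the first assertion.

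Under A4), equicontinuity in $M$ gives $E\max_{\mathcal K_k}|\Psi_\theta-E\Psi_\theta|\to0$. Theorem 3.4, (21), and (22) now yield $J=\Lambda+o(1)$. They also yield $E|\mathcal L_t-E\mathcal L_t|\to0$ for each $t$.

It remains to treat $\mathcal E$. Theorem 4.1 for the steady-state filter and Jensen's inequality give
$$J=E\psi(V(0))+o(1)\le\psi(\mathcal E)+o(1).$$

For the converse, use the filter started at zero. Let
$$V_j(t)=E[|X_j|^2|\mathcal F_t]-\big|E[X_j|\mathcal F_t]\big|^2 .$$
For $t$ in cell $j$ or the next cell, $E|V(t)-V_j(t)|\le Kk^{-1/2}$. Martingale orthogonality gives $\int_0^TE|V_j(t+u)-V_j(t)|\,dt\le K\sqrt u$. So for $u\le T/k$,
$$\int_0^TE|V(t+u)-V(t)|\,dt\le K(k^{-1/2}+k\sqrt u).$$
The left side therefore tends to zero with $u$, uniformly in $\varepsilon$.

By Theorem 4.1, each $\int_t^{t+u}\psi(V)\,ds$ concentrates about its mean. It follows that $\int_0^TE|\psi(V)-E\psi(V)|\,dt\to0$. Since $\psi$ is bi-Lipschitz on $[0,1]$ and $EV(t)\ge\mathcal E$,

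$$T\psi(\mathcal E)\le\int_0^T\psi(EV(t))\,dt=E\mathcal L_T+o(1)\le TJ+2\kappa+o(1).$$

Let $\varepsilon\to0$ and then $T\to\infty$. $\square$

*Proof of Proposition 4.3:* With $P_Y$ held fixed, the gradient of $\mathrm{KL}(P_{Y|s}\|P_Y)$ in $s$ is $s$ minus an average of posterior means. Hence $D_\theta(g)$ is $K$-Lipschitz in the $L^2[0,T]$ norm of the path. For any $\eta>0$ and any two paths of the chain, its values therefore differ by at most
$$\eta+\frac K\eta\int_0^T\operatorname{dist}(\alpha(t),\beta(t))\,dt .$$
By infimal convolution, $D_\theta(g)$ is within $\eta$ of a functional $\Phi$ that is $(K/\eta)$-Lipschitz for this integrated distance.

Consider the martingale $E[\Phi\,|\,\alpha(s),s\le t]$ for $-\infty<t\le T$. By the coupling assumption, it starts from $E\Phi$. By the same assumption, a transition from $\alpha$ to $\beta$ at time $t$ changes it by at most $(K/\eta)e^{\min(t,0)/\kappa}\operatorname{dist}(\alpha,\beta)$. Its expected quadratic variation gives

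$$\operatorname{Var}\Phi\le\frac K{\eta^2}\max_\alpha\sum_\beta q_{\alpha\beta}\operatorname{dist}(\alpha,\beta)^2\to0 .$$

Since $\eta$ is arbitrary, A4) follows. $\square$

*Proof of Corollary 4.4:* Fix $\varepsilon$ and $T$. As $\delta\to0$, the stationary law tends to the $\bar\nu$-mixture of the stationary laws of the groups [24]. Hence the law of the path on $[0,T]$ converges in total variation to the corresponding mixture. By maximal coupling and Lemma 3.1(b), the information converges as well.

The information for the mixture is within $\log l$ of the $\bar\nu$-average of the informations for the groups. The bounds (21), with $\varepsilon\log|\mathcal M|$ in place of $\kappa$, hold uniformly in $\delta$. Letting $T\to\infty$ shows that $\lim_{\delta\to0}J=\sum_i\bar\nu_iJ^i$, where $J^i$ is the error for group $i$. Apply Theorem 4.2 to each group. $\square$

## REFERENCES

[1] G. Yin, Q. Zhang, J. B. Moore, and Y. J. Liu, "Continuous-time tracking algorithms involving two-time-scale Markov chains," *IEEE Trans. Signal Process.*, vol. 53, 2005.

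[2] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[4] W. M. Wonham, "Some applications of stochastic differential equations to optimal nonlinear filtering," *SIAM J. Control*, vol. 2, 1965.

[5] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[6] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

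[9] B. Aubin *et al.*, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," in *Proc. NeurIPS*, 2018.

[10] M. Gabrié *et al.*, "Entropy and mutual information in models of deep neural networks," in *Proc. NeurIPS*, 2018.

[11] Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," in *Proc. COLT*, 2025.

[12] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[13] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," in *Proc. Allerton Conf.*, 2017.

[14] L. V. Truong, "Replica analysis of the linear model with Markov or hidden Markov signal priors," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[15] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, 2013.

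[16] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

[17] G. Reeves, "Conditional central limit theorems for Gaussian projections," in *Proc. IEEE ISIT*, 2017.

[18] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[19] K. Venkat and T. Weissman, "Pointwise relations between information and estimation in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[21] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

[22] A. Joulin, "A new Poisson-type deviation inequality for Markov jump processes with positive Wasserstein curvature," *Bernoulli*, vol. 15, 2009.

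[23] M. Kac, W. L. Murdock, and G. Szegő, "On the eigen-values of certain Hermitian forms," *J. Rational Mech. Anal.*, vol. 2, 1953.

[24] G. Yin and Q. Zhang, *Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach*. Springer, 1998.
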